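# When Sampling Noise Alone Finds Local Minimizers: Non-Convex Regularized Linear Models on Almost Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a single-sample stochastic proximal method for linear models with a smooth loss and a non-smooth non-convex regularizer. General guarantees of convergence to a local minimizer rely on perturbing the objective, on assumptions about the noise, or on a strict saddle assumption. We give conditions under which generic features replace all three. For the Lorenz loss with the log-sum penalty, at least five samples in any dimension, and almost every feature matrix, the method converges almost surely, from every initial point, to a local minimizer with quadratic growth. For any non-negative lower semicontinuous regularizer and the usual losses, the same holds unless the iterates tend to infinity or accumulate at a point with no more active samples than non-zero coefficients. Here a sample is active if its loss derivative is non-zero. This threshold is optimal up to one sample.

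## 1. Introduction

The subject of this paper is the regularized empirical risk

$$h(x):=f(x)+g(x),\qquad f(x):=\frac1n\sum_{j=1}^n f_j(x),\qquad f_j(x):=\ell_j(\langle a_j,x\rangle),\tag{1}$$

where $a_j\in\mathbb R^d$ are feature vectors, the smooth losses $\ell_j$ contain the labels, and $g$ is accessed through its proximal operator. Neither $f$ nor $g$ need be convex.

Metel & Takeda (2019) gave simple stochastic methods that find $\epsilon$-stationary points of such problems, and tested them on the Lorenz loss with the log-sum penalty. Xu, Jin & Yang (2019) improved the complexities. However, the concavity that reduces the bias of a penalty also creates saddle points, and stationarity does not exclude them. We ask whether an equally simple method, run on (1) itself with no added noise, converges to a local minimizer.

For smooth problems, Pemantle (1990) and Brandière & Duflo (1996) showed that strict saddles are avoided when the noise excites an unstable direction. Daneshmand et al. (2018) studied such excitation by sampling noise in half-space learning. In the non-smooth case, Davis, Drusvyatskiy & Jiang (2021) proved that noisy subgradient methods converge only to local minimizers for almost every linear tilt of a definable, subdifferentially regular function. Li (2026) showed that this can fail without regularity. Qiu, Jiang & Milzarek (2023) proved convergence of a normal map method to stationary points for convex $g$ and definable $h$. Qiu et al. (2026) obtained local minimizers of the untilted objective without the usual excitation assumption, but they assume the active strict saddle property.

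We derive the required properties of both the landscape and the noise from the data. Call sample $j$ *active* at $x$ if $\ell_j'(\langle a_j,x\rangle)\neq0$, and let $m(x)$ be the number of active samples. Our contributions, under the assumptions of Section 2, are as follows.

- For almost every data set, a run almost surely tends to infinity, converges to a strong local minimizer, or has a stationary cluster point with too few active samples (Theorem 9). Table 1 shows how many active samples suffice. For the sigmoid, logistic and Savage losses $m(x)=n$, so these are conditions on the sample size.
- For the Lorenz loss with the log-sum penalty and $n\ge5$, only convergence to a strong local minimizer occurs, from every initial point (Corollary 11). The dimension is arbitrary, although the noise covariance has rank at most $n-1$.
- The threshold in the first row of Table 1 cannot be lowered by two (Property 13).

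**Table 1.** The three cases of Theorem 9.

| Regularizer | Initial point | Active samples that suffice |
|---|---|---|
| Any non-negative lower semicontinuous $g$ | every | $m(x)>\lVert x\rVert_0$ |
| (G1): log-sum, $\ell_p$, $\ell_0$, capped $\ell_1$, convex | every | $m(x)\ge2$, with $n\ge5$ |
| (G2): definable with finite proximal sets, e.g. SCAD, MCP | almost every | $m(x)\ge2$ |

**Remark:** The results are asymptotic. "Almost every" refers to Lebesgue measure on the features, so the results hold with probability one when the features have a joint density given the labels. They make no claim about a particular discrete data set.

## 2. Preliminaries

Throughout, $g:\mathbb R^d\to[0,\infty]$ is proper and lower semicontinuous, and each $\ell_j:\mathbb R\to[0,\infty)$ has a Lipschitz derivative. We fix $\lambda>0$ and consider data $a=(a_1,\dots,a_n)$ with

$$\lambda L\le\tfrac12,\qquad L:=\max_j\operatorname{Lip}(\ell_j')\|a_j\|^2.\tag{2}$$

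Our exceptional null sets depend on $\lambda$. One may still choose $\lambda$ after seeing the data, from a countable set such as the powers of two.

Let $I_j$ be the open set of $t$ near which $\ell_j$ is $C^2$ with $\ell_j'\ne0$ and $(t\ell_j')'\ne0$. We assume:

**(L)** There is a countable set $E$ such that, for all $j$ and $t\notin E$, either $t\in I_j$ or $\ell_j$ is constant near $t$.

This holds for piecewise analytic losses with no piece $c_1\log|t|+c_2$, $c_1\neq 0$. Examples are the Lorenz, sigmoid, logistic, Savage, Huber and squared losses.

The mapping
$$\operatorname{prox}_{\lambda g}(w):=\operatorname*{argmin}_x\Big\{g(x)+\frac1{2\lambda}\|x-w\|^2\Big\}$$
has non-empty values and a closed graph, and is locally bounded (Rockafellar & Wets, 1998, Theorem 1.25). Let $\zeta$ be any Borel selection of it. A point $x^*$ is *stationary* if $0\in\partial h(x^*)$, the limiting subdifferential. It is a *strong local minimizer* if $h(x)\ge h(x^*)+c\|x-x^*\|^2$ near $x^*$. The positive constants $c,C$ may change between lines.

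We use four standard facts.

**(F1)** A locally Lipschitz map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is differentiable almost everywhere. It sends null sets, and the set where its derivative is singular, to null sets. The gradient of a locally Lipschitz function vanishes almost everywhere on each level set (Evans & Gariepy, 1992).

**(F2)** Projections of Borel sets are Lebesgue measurable (Kechris, 1995). This justifies our uses of Fubini's theorem.

**(F3)** If $X_k,Y_k\ge0$ are adapted, $\mathbb E_kX_{k+1}\le(1+c_k)X_k-Y_k$, $c_k\geq0$ and $\sum c_k<\infty$, then almost surely $X_k$ converges and $\sum Y_k<\infty$ (Robbins & Siegmund, 1971).

**(F4)** For martingale differences $X_k$ with conditional variances $v_k$, and $p,q>0$,
$$\mathbb P\Big(\exists N:\ \sum_{k\le N}X_k\ge p+q\sum_{k\le N}v_k\Big)\le\frac1{1+pq}$$
(Dubins & Savage, 1965).

## 3. Auxiliary functions of $h$

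Define
$$D(w):=\sup_x\big\{\langle w,x\rangle-\tfrac12\|x\|^2-\lambda g(x)\big\},\qquad \phi(x):=\tfrac12\|x\|^2-\lambda f(x),\qquad \Psi:=\frac{\phi^*-D}{\lambda},$$
where $\phi^*$ is the convex conjugate. The function $D$ is finite and convex, and $\operatorname{prox}_{\lambda g}\subseteq\partial D$. Following Metel & Takeda, we obtain majorants by linearizing $D$. We apply this to $\Psi$, which is the dual function of Toland (1979) and a reparametrized forward-backward envelope (Themelis et al., 2018).

By (2), $\nabla\phi$ is $\frac12$-strongly monotone and $\frac32$-Lipschitz. Its inverse $\nabla\phi^*$ is $\frac23$-strongly monotone and $2$-Lipschitz. For $x\in\operatorname{prox}_{\lambda g}(w)$ we write
$$r:=\nabla f(x)+\frac{w-x}\lambda=\frac{w-\nabla\phi(x)}\lambda\in\partial h(x).$$

**Property 1.** *Let $x\in\operatorname{prox}_{\lambda g}(w)$ and $q:=(\nabla\phi^*(w)-x)/\lambda$. For all $x'$ and $w'$,*
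$$\Psi(w)\ge h(x)+\tfrac\lambda3\|r\|^2,\qquad \Psi(\nabla\phi(x'))\le h(x'),\tag{3}$$
$$\Psi(w')\le\Psi(w)+\langle q,w'-w\rangle+\tfrac1\lambda\|w'-w\|^2,\qquad \langle q,r\rangle\ge\tfrac23\|r\|^2,\qquad\|q\|\le2\|r\|.\tag{4}$$

*Proof.* We have
$$\lambda\Psi(w)=\min_{y}\big\{\lambda h(y)+[\phi^*(w)+\phi(y)-\langle w,y\rangle]\big\},$$
and $y=x$ attains the minimum. The bracket is at least $\frac13\|w-\nabla\phi(y)\|^2$ and vanishes when $w=\nabla\phi(y)$. This gives (3).

The first bound in (4) combines the smoothness of $\phi^*$ with $D(w')\ge D(w)+\langle x,w'-w\rangle$. The other two follow from $x=\nabla\phi^*(w-\lambda r)$. ∎

The proximal mapping may jump, so we use the parametrization of Minty (1962). Every $z\in\mathbb R^d$ is uniquely $z=W(z)+Z(z)$ with $Z(z)\in\partial D(W(z))$. Both $W$ and $Z$ are $1$-Lipschitz gradients of convex functions. Hence $Z'$ is symmetric with spectrum in $[0,1]$ wherever it exists. The map
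$$R(z):=\nabla f(Z(z))+\frac{W(z)-Z(z)}\lambda$$
is Lipschitz, and $r=R(w+x)$.

We call $z^*$ a *root* if $R(z^*)=0$ and $x^*:=Z(z^*)$ belongs to $\operatorname{prox}_{\lambda g}(w^*)$, where $w^*:=W(z^*)$. Then $x^*$ is stationary, $w^*=\nabla\phi(x^*)$, and $\Psi(w^*)=h(x^*)$.

A root is *regular* if $W$ and $R$ are differentiable at it and $R'(z^*)$ is invertible. Regular roots are isolated among all roots, so there are countably many. For a regular root put
$$M:=W'(z^*)R'(z^*)^{-1}.$$
The root is *stable* if all eigenvalues of $M$ have positive real part, and *unstable* otherwise.

**Property 2.** *Let $z^*$ be a regular root. There is $C$, and for each $\eta\in(0,1]$ a ball $U_\eta$ around $w^*$, such that for $w\in U_\eta$ and $x\in\operatorname{prox}_{\lambda g}(w)$,*
$$\min\{\|w-w^*-Mr\|,\ \|w-w^*\|\}\le\eta\|r\|,\tag{5}$$
$$\|w-w^*\|\le C\|r\|,\qquad|\Psi(w)-\Psi(w^*)|\le C\|r\|^2.\tag{6}$$

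*Proof.* By regularity there is $\rho>0$ such that $\|W(z)-w^*-MR(z)\|\le\eta\|R(z)\|$ when $\|z-z^*\|\le\rho$. Also
$$\|x-x^*\|\le2\|w-w^*\|+2\lambda\|r\|.\tag{7}$$
Give $U_\eta$ the radius $\min\{\rho/6,\eta\rho/(4\lambda)\}$. If $\|r\|\le\rho/(4\lambda)$, then $\|w+x-z^*\|\le\rho$, so the first term in (5) obeys the bound. Otherwise the second term does.

The first part of (6) follows from (5). For the second part, apply (4) at $w$ and at $w^*$. ∎

**Property 3.** *Let $z^*$ be a stable root. For $w$ near $w^*$ and $x\in\operatorname{prox}_{\lambda g}(w)$,*
$$\|x-x^*\|\le C\|w-w^*\|,\qquad\Psi(w)-\Psi(w^*)\ge c\|r\|^2.$$
*Moreover, $x^*$ is a strong local minimizer of $h$.*

*Proof.* The matrix $W'(z^*)$ is invertible. If $x'\in\partial D(w^*)$, then $W$ is constant on the segment from $z^*$ to $w^*+x'$, which forces $x'=x^*$. Thus $w\to w^*$ implies $x\to x^*$. Differentiability at $z^*$ now gives the first bound, and
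$$r=M^{-1}(w-w^*)+o(\|w-w^*\|).$$

Choose $\tau\in(0,\lambda/3]$ such that $I-\tau M^{-1}$ has spectral radius below one. The iteration $w\mapsto w-\tau r$ converges to $w^*$ from every nearby point. By (4), each step decreases $\Psi$ by at least $\tau\|r\|^2/3$. This proves the second bound.

Finally, by (3) and (6), for $y$ near $x^*$,
$$h(y)\ge\Psi(\nabla\phi(y))\ge h(x^*)+c\|\nabla\phi(y)-\nabla\phi(x^*)\|^2\ge h(x^*)+\tfrac c4\|y-x^*\|^2.\qquad∎$$

## 4. Single-sample stochastic gradient algorithm

> **Algorithm 1.** Input: $w^1\in\mathbb R^d$, $\gamma\in(0,\lambda)$, $\alpha\in(\frac12,1)$. Set $\gamma_k=\gamma k^{-\alpha}$.
>
> For $k=1,2,\dots$:
> 1. Set $x^k=\zeta(w^k)$.
> 2. Draw $j_k$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 3. Set $w^{k+1}=w^k-\gamma_k\big(\nabla f_{j_k}(x^k)+\frac1\lambda(w^k-x^k)\big)$.

This is the MBSGA update of Metel & Takeda with one sample, decreasing steps, and the gradient evaluated at the proximal point. It is also the Norm-SGD update that Qiu, Jiang & Milzarek (2023) introduced for convex $g$. We write step 3 as $w^{k+1}=w^k-\gamma_k(r^k+e^k)$, where $e^k=\nabla f_{j_k}(x^k)-\nabla f(x^k)$.

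### 4.1. Convergence analysis

**Lemma 4.** *Almost surely, the following hold.*

1. *The sequences $h(x^k)$ and $r^k$ are bounded. In particular, $(w^k)$ has a cluster point unless $\|x^k\|\to\infty$.*
2. *Every cluster point of $(w^k)$ is $W(z^*)$ for a root $z^*$, and $Z(z^*)$ is a cluster point of $(x^k)$.*
3. *If this root is regular, then $w^k\to W(z^*)$.*

*Proof.* Since $f_j\ge0$ is $L$-smooth, $\mathbb E_k\|e^k\|^2\le2Lf(x^k)\le2L\Psi(w^k)$. By (3) and (4),
$$\mathbb E_k\Psi(w^{k+1})\le(1+4\gamma_k^2/\lambda^2)\Psi(w^k)-\tfrac23\gamma_k\|r^k\|^2.$$
By (F3), $\Psi(w^k)$ converges and $\sum\gamma_k\|r^k\|^2<\infty$. Part 1 follows from (3) and $w^k=\nabla\phi(x^k)+\lambda r^k$.

Let $\bar w$ be a cluster point. Steps taken from a fixed ball around $\bar w$ have length at most $C\gamma_k$. Suppose that $\|r^k\|$ is bounded away from zero at all late visits to this ball. Then the step sizes at these visits are summable. After a late visit to the concentric ball of half the radius, the sequence therefore never leaves, contradicting $\sum\gamma_k=\infty$.

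Hence $(w^k,r^k)\to(\bar w,0)$ along a subsequence, on which $x^k\to\nabla\phi^*(\bar w)$. Closedness of the proximal graph gives part 2.

If the root is regular, then $\bar w$ is an isolated cluster point. Since the steps near $\bar w$ tend to zero, failure to converge would produce cluster points in arbitrarily small annuli around it. ∎

Write $u^H$ for the conjugate transpose. We call a regular root *excited* if there are no $u\in\mathbb C^d\setminus\{0\}$ and $\mu\in\mathbb C$ with
$$u^HM=\mu u^H,\qquad\operatorname{Re}\mu\le0,\qquad u^H(\nabla f_j(x^*)-\nabla f(x^*))=0\quad\text{for all }j.\tag{8}$$
The next lemma needs differentiability only at the root itself, and allows $\zeta$ to be discontinuous there.

**Lemma 5.** *If a regular root is unstable and excited, then $\mathbb P(w^k\to w^*)=0$ for every $w^1$.*

*Proof.* Take a unit vector $u$ with $u^HM=\mu u^H$ and $\operatorname{Re}\mu\le0$. Either alternative in (5) gives
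$$\operatorname{Re}\big(\overline{u^H(w-w^*)}\;u^Hr\big)\le\eta\|r\|^2\qquad(w\in U_\eta).\tag{9}$$

By excitation and (7), there are $\sigma,r_0>0$ such that $\mathbb E_k|u^He^k|^2\ge\sigma$ whenever $\|w^k-w^*\|\le r_0$ and $\|r^k\|\le r_0$. Let $C_0$ bound $\|r^k+e^k\|^2/\lambda$ when $\|w^k-w^*\|\le r_0$. Put $K=(C_0+1)/\sigma$ and $\eta=\min\{1,1/(12K)\}$. Let $U\subseteq U_\eta$ be a ball around $w^*$ of radius at most $r_0$, and define
$$Y_k:=\Psi(w^k)-\Psi(w^*)-K|u^H(w^k-w^*)|^2.$$

If $w^k\in U$, then $|Y_k|\le C\|r^k\|^2$ by (6). Expanding the square and using (4) and (9),
$$\frac{Y_{k+1}-Y_k}{\gamma_k}\le-\tfrac12\|r^k\|^2+\langle s^k,e^k\rangle+\gamma_k\theta_k.$$
Here $s^k$ depends only on $w^k$ and satisfies $\|s^k\|\le C\|r^k\|$, while
$$\theta_k=\|r^k+e^k\|^2/\lambda-K|u^H(r^k+e^k)|^2$$
is bounded.

If $\|r^k\|\le r_0$, then $\mathbb E_k\theta_k\le-1$. Otherwise $\gamma_k(C_0+1)\le\|r^k\|^2/6$ for all $k$ beyond a fixed index. In both cases,
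$$Y_{k+1}-Y_k\le\gamma_k(\xi_k-\rho_k),\qquad\rho_k:=\tfrac13\|r^k\|^2+\gamma_k,\tag{10}$$
where $\xi_k=\langle s^k,e^k\rangle+\gamma_k(\theta_k-\mathbb E_k\theta_k)$. Set $\xi_k=0$ when $w^k\notin U$. Then $\mathbb E_k\xi_k=0$ and $\mathbb E_k\xi_k^2\le C_1\rho_k$ for a constant $C_1$.

It suffices to show, for each large $k_0$, that the event
$$\mathcal E=\{w^k\in U\text{ for all }k\ge k_0,\ w^k\to w^*\}$$
has probability zero. We obtain two incompatible estimates of $Y_k/\gamma_k$.

First, $S_k:=\sum_{i\le k}\rho_i\to\infty$ and $\sum\rho_k/S_k^2<\infty$. Martingale convergence and Kronecker's lemma give $\sum_{i\le k}\xi_i=o(S_k)$ almost surely. Since $\alpha<1$, we have $\gamma_k^{-1}-\gamma_{k-1}^{-1}\to0$. On $\mathcal E$, for large $k$,
$$\frac{Y_{k+1}}{\gamma_k}-\frac{Y_k}{\gamma_{k-1}}\le\xi_k-\rho_k+|Y_k|\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big)\le\xi_k-\frac{\rho_k}2.$$
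Therefore $Y_k/\gamma_k\to-\infty$ almost surely on $\mathcal E$.

Second, $Y_k\to0$ on $\mathcal E$. Summing (10) from $i\ge k_0$ gives
$$-Y_i\le\sup_{N\ge i}\sum_{k=i}^N\gamma_k(\xi_k-\rho_k).$$
For $k\ge i$, the conditional variance of $\gamma_k\xi_k$ is at most $C_1\gamma_i\gamma_k\rho_k$. Applying (F4) with $p=t\gamma_i$ and $q=1/(C_1\gamma_i)$ yields
$$\mathbb P(\mathcal E\cap\{Y_i/\gamma_i<-t\})\le\frac{C_1}{C_1+t}.$$
Letting $i\to\infty$ and then $t\to\infty$ gives $\mathbb P(\mathcal E)=0$. ∎

When $\zeta$ is smooth, a generic initial point can replace excitation. As in Qiu et al. (2026), the argument is pathwise.

**Lemma 6.** *Let $z^*$ be an unstable regular root. Suppose that $\zeta$ is $C^1$ near $w^*$ and every $f_j$ is $C^2$ near $x^*$. Then $\mathbb P(w^k\to w^*)=0$ for almost every $w^1$.*

*Proof.* Near $w^*$ we have $\zeta=\nabla D$. Let $J_j$ be the Jacobian at $w^*$ of $w\mapsto\nabla f_j(\zeta(w))+(w-\zeta(w))/\lambda$. The mean of these matrices is
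$$J=M^{-1}=SQ,\qquad S=\nabla^2\phi(x^*)\succ0,\qquad Q=(S^{-1}-\nabla^2D(w^*))/\lambda.$$
The matrix $Q$ is symmetric and invertible. It has a negative eigenvalue because the root is unstable. Also $\langle Qv,Jv\rangle\ge c\|v\|^2$.

For almost every index sequence, the tails $P_k=\sum_{i\ge k}\gamma_i(J_{j_i}-J)$ exist and tend to zero. Fix such a sequence. Consider two runs that use it, remain in a small ball $U$ around $w^*$ from time $k_0$, and converge to $w^*$. Their difference satisfies $\delta_{k+1}=(I-\gamma_k(J_{j_k}+\Delta_k))\delta_k$, where $\sup_k\|\Delta_k\|$ tends to zero with the radius of $U$.

Put $v_k=(I-P_k)\delta_k$. Since $P_{k+1}+\gamma_kJ_{j_k}=P_k+\gamma_kJ$,
$$v_{k+1}=v_k-\gamma_kJv_k+\gamma_kO(\|\Delta_k\|+\|P_k\|+\|P_{k+1}\|)\|v_k\|.$$
For small $U$ and large $k_0$, the sequence $\langle Qv_k,v_k\rangle$ is therefore non-increasing. Its limit is zero, so $\langle Qv_{k_0},v_{k_0}\rangle\ge0$.

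Thus the differences of the values $w^{k_0}$ of such runs miss a non-empty open cone. The difference set of a set of positive measure contains a ball around the origin, so these values form a null set.

It remains to pull this set back to time $1$. With $t=\gamma_k/\lambda\in(0,1)$, one step is $w^+=(1-t)w+t(x-\lambda\nabla f_j(x))$. For two inputs, monotonicity of $\partial D$ and (2) give $\langle\Delta w^+,\Delta x\rangle\ge\frac t2\|\Delta x\|^2$. Hence
$$(1-t)\|\Delta w\|\le\|\Delta w^+\|+\tfrac32t\|\Delta x\|\le4\|\Delta w^+\|.$$
Each step has a Lipschitz inverse on its range, so preimages of null sets are null. Take the union over $k_0$ and apply Fubini's theorem. ∎

## 5. Finite-sum problems with generic data

We now show that roots with enough active samples are regular and excited. Note that $W$ and $Z$ do not depend on the data. For given $z$ and $a$, write
$$x=Z(z),\quad w=W(z),\quad t_i=\langle a_i,x\rangle,\quad G_i=G_i(x,a_i):=\ell_i'(t_i)a_i.$$
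If $t_i\in I_i$, then $a_i\mapsto G_i$ is a local diffeomorphism, because
$$\det\partial_{a_i}G_i=\ell_i'(t_i)^{d-1}\big(\ell_i'(t_i)+t_i\ell_i''(t_i)\big)\neq0.\tag{11}$$

### 5.1. Regularity and excitation

The difficulty is that a root depends on all the samples. The next lemma gives up one active sample, after which the root can be treated as independent of the others as far as null sets are concerned.

**Lemma 7.** *Fix $j$ and a null set $\mathcal N$ of pairs $(z,a_{-j})$, where $a_{-j}=(a_i)_{i\ne j}$. For almost every $a$, every root $z$ at which $j$ is active satisfies $(z,a_{-j})\notin\mathcal N$, and is regular if $t_j\in I_j$.*

*Proof.* We may take $\mathcal N$ Borel. Fix $a_{-j}$ for which the section $N$ of $\mathcal N$ is null. A root solves
$$G_j(Z(z),a_j)+y(z)=0,\qquad y(z):=\sum_{i\ne j}G_i(Z(z),a_i)+\frac n\lambda(W(z)-Z(z)).$$
The map $y$ is Lipschitz. Add to $N$ the points where $y$ or $Z$ is not differentiable.

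If $j$ is active and $t_j=t\in E$, then $a_j=-y(z)/\ell_j'(t)$, a Lipschitz function of $z$. If $t_j\in I_j$, then by (11) the solutions are locally of the form $a_j=\chi(Z(z),y(z))$ with $\chi$ of class $C^1$. So countably many graphs $a_j=\Theta(z)$ of locally Lipschitz maps cover all solutions with $j$ active.

By (F1), almost every $a_j$ avoids each $\Theta(N)$ and the critical values of each $\Theta$. For such $a_j$, the roots in question lie outside $N$. When $t_j\in I_j$, differentiating the equation along the graph gives
$$nR'(z)=-\partial_{a_j}G_j\,\Theta'(z),$$
which is invertible. Fubini's theorem completes the proof. ∎

We use two optional conditions on the regularizer.

**(G1)** For almost every $z$ with $Z(z)\in\operatorname{prox}_{\lambda g}(W(z))$, the eigenvalues of $Z'(z)$ above $\frac12$ are simple.

**(G2)** The function $g$ is definable in an o-minimal structure, for example semialgebraic, and every set $\operatorname{prox}_{\lambda g}(w)$ is finite.

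For smooth $g$, we have $Z'=(2I+\lambda\nabla^2g)^{-1}$ at almost all such $z$. Thus (G1) asks that the negative curvatures of $g$ be generically distinct.

**Lemma 8.** *Let $N\subset\mathbb R^d$ be null. For almost every $a$, every root $z$ with $m(x)\ge1$ lies outside $N$ and has the following properties.*

1. *If $x=0$, then $z$ is regular and stable.*
2. *If $x\ne0$ and some active $j$ has $t_j\notin E$, then $z$ is regular and no $t_i$ lies in $E$. Such a $j$ exists if $x\neq0$ and $m(x)\ge2$.*
3. *If $m(x)>\|x\|_0\ge1$, then $z$ is excited.*
4. *If (G1) holds, $n\ge5$, $x\ne0$ and $m(x)\ge2$, then $z$ is excited.*

*Proof.* We apply Lemma 7, for every $j$, to finitely many null sets. Below, $j$ denotes an active index. By (F1), we may assume that $z\notin N$, that $B:=Z'(z)$ exists, and that row $l$ of $B$ vanishes whenever $x_l=0$. Under (G1), we may also assume its conclusion at $z$.

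*Part 1.* Here $B=0$. Since $\nabla f$ is Lipschitz, $R'(z)=I/\lambda$ and $M=\lambda I$.

*Part 2.* For fixed $z$ with $x\ne0$, the condition $t_i\in E$ is null in $a_i$. Hence $t_i\notin E$ for all $i\ne j$. A second active index, if there is one, gives $t_j\notin E$ in the same way. An active index with $t_j\notin E$ has $t_j\in I_j$, so Lemma 7 gives regularity.

In the situation of part 2, all $f_i$ are $C^2$ near $x$, and $R'(z)=\nabla^2f(x)B+(I-2B)/\lambda$. Put $\bar G=(x-w)/\lambda$ and $V_i=G_i-\bar G$. The vector $\bar G$ depends only on $z$, and equals $\nabla f(x)$ at a root. Thus (8) becomes
$$u^HK_\mu=\mu\,u^H\nabla^2f(x)B,\qquad u^HV_i=0\ \text{ for all }i,\tag{12}$$
where $K_\mu:=I-B-\frac\mu\lambda(I-2B)$ and $\operatorname{Re}\mu\le0$.

*Part 3.* Multiplying (12) by $v\in\ker B$ gives $(1-\mu/\lambda)u^Hv=0$. So the real and imaginary parts of $u$ lie in $T=(\ker B)^\perp$, which has dimension $s\le\|x\|_0\le m(x)-1$.

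Take $s$ active indices other than $j$. For fixed $z$, by (11), the projections of the corresponding $V_i$ onto $T$ are linearly dependent only for a null set of $a_{-j}$. By Lemma 7 we may assume that they span $T$. Then (12) forces $u=0$.

*Part 4.* The matrix $K_\mu$ is singular only if $\mu=\lambda(1-\beta)/(1-2\beta)$ for an eigenvalue $\beta$ of $B$. This formula is injective in $\beta$, and $\operatorname{Re}\mu\le0$ requires $\beta>\frac12$. By (G1), there are finitely many such $\mu$, each with a one-dimensional kernel.

Suppose that $u\neq0$ solves (12), and let $\omega$ be the common value of the numbers $u^HG_i$.

*Case $\omega=0$.* Active samples have $u^Ha_i=0$, and inactive ones have $\ell_i''(t_i)=0$. Hence $u^H\nabla^2f(x)=0$, and $u$ is an eigenvector of $B$ for a simple eigenvalue above $\frac12$. For fixed $z$, there are finitely many such directions. That one of them is orthogonal to $a_i$, for an active $i\ne j$, is a null condition, which Lemma 7 excludes.

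*Case $\omega\ne0$.* All samples are active. Scale $u$ so that $\omega=1$, and put $\theta_i=\ell_i''(t_i)/\ell_i'(t_i)^2$. Using $\sum_iV_i=0$, we get $u^H\nabla^2f(x)=p^\top$ with
$$p=\frac1n\sum_i\theta_iG_i=\frac1n\Big(\sum_i\theta_i\Big)\bar G+\frac1n\sum_{i\ne j}(\theta_i-\theta_j)V_i.$$
We show that the pairs $(z,a_{-j})$ arising in this way form a null set.

Fix $z$ and the numbers $t_i\in I_i$ for $i\ne j$. The function $t\ell_i'(t)$ takes each value at most countably often on $I_i$. We may therefore assume that $\langle x,V_i\rangle=t_i\ell_i'(t_i)-\langle x,\bar G\rangle$ is non-zero for $i\neq j$, so $u$ is not a multiple of $x$. For the same reason, the identity $\sum_it_i\ell_i'(t_i)=n\langle x,\bar G\rangle$ leaves countably many values of $t_j$. Fix one of them. All the $\theta_i$ are now fixed.

As the remaining coordinates of $a_{-j}$ vary, the vectors $V_i$, $i\ne j$, range independently over translates of $x^\perp$. Recombine them by an invertible scalar matrix into $\tilde V_1,\dots,\tilde V_{n-1}$, so that $p$ depends only on $\tilde V_1$. Fix $\tilde V_1$.

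The vectors $u$ solving $u^HK_\mu=\mu p^\top B$ for some $\operatorname{Re}\mu\le0$ form a semialgebraic set of real dimension at most two. Indeed, $\mu$ determines $u$ when $K_\mu$ is invertible, and each of the finitely many other $\mu$ contributes at most a complex affine line. For each such $u$ that is not a multiple of $x$, the equations
$$u^H\tilde V_2=\dots=u^H\tilde V_{n-1}=0$$
have real codimension at least $n-2\ge3$. The union of their solution sets over $u$ is therefore null. Fubini's theorem and Lemma 7 exclude this case too. ∎

### 5.2. Convergence analysis

**Theorem 9.** *Fix losses and a regularizer as in Section 2, and $\lambda>0$. For almost every data set satisfying (2), consider Algorithm 1 in any of these cases:*

- *(a) $w^1$ is arbitrary, and $m_0(x):=\|x\|_0$;*
- *(b) (G1) holds, $n\ge5$, $w^1$ is arbitrary, and $m_0(x):=1$;*
- *(c) (G2) holds, $w^1$ lies outside a null set, and $m_0(x):=1$.*

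*Then, almost surely, at least one of the following occurs:*

1. *$\|x^k\|\to\infty$;*
2. *$w^k+x^k$ converges to a stable root, and $x^k$ converges to a strong local minimizer $x^*$ of $h$;*
3. *$(x^k)$ has a stationary cluster point $x$ with $m(x)\le m_0(x)$.*

*Outcome 1 has probability zero if $h$ has bounded level sets. On outcome 2, the sequence $k^{\alpha/2}\big(\|x^k-x^*\|+\operatorname{dist}(0,\partial h(x^k))\big)$ is bounded in probability.*

*Proof.* In cases (a) and (b), apply Lemma 8 with $N=\emptyset$.

In case (c), the proximal mapping is definable, and it is single-valued almost everywhere because it is contained in $\partial D$. It is therefore single-valued and $C^1$ outside a closed definable set $\Sigma$ of dimension less than $d$ (van den Dries & Miller, 1996). Its graph over $\Sigma$ has finite fibers, so it also has dimension less than $d$. Apply Lemma 8 with the null set
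$$N=\{w+x:\ w\in\Sigma,\ x\in\operatorname{prox}_{\lambda g}(w)\}.$$

Suppose that outcomes 1 and 3 both fail. By Lemma 4, the run accumulates at a root with $m(x)>m_0(x)$. This root is regular by Lemma 8, so $w^k$ converges.

If the root is unstable, then $x\neq0$. It is then excited in cases (a) and (b), and satisfies the hypotheses of Lemma 6 in case (c). There are countably many regular roots, so Lemmas 5 and 6 show that this event has probability zero. The root is therefore stable, and Property 3 gives outcome 2. The claim about level sets follows from part 1 of Lemma 4.

For the rate, fix a stable root, a small ball $U$ around $w^*$, and a large $k_0$. Let $X_k=\Psi(w^k)-\Psi(w^*)$ if $w^{k_0},\dots,w^k\in U$, and $X_k=0$ otherwise. Properties 1–3 give $X_k\ge0$ and
$$\mathbb EX_{k+1}\le(1-c\gamma_k)\mathbb EX_k+C\gamma_k^2.$$
Since $\gamma_k-\gamma_{k+1}=o(\gamma_k^2)$, induction gives $\mathbb EX_k=O(\gamma_k)$. While the run stays in $U$, we have $\|x^k-x^*\|^2+\|r^k\|^2\le CX_k$. Countably many such events cover outcome 2, so Markov's inequality proves the claim. ∎

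## 6. Application

**Property 10.** *Condition (G1) holds for convex $g$ and for the indicator of $\{\|x\|_0\le s\}$. It also holds for $g(x)=\sum_ig_0(x_i)$ if $g_0$ is $C^2$ outside a finite set and $g_0''$ takes each negative value at most countably often. This includes the log-sum, $\ell_p$, $\ell_0$ and capped $\ell_1$ penalties.*

*Proof.* Consider $z$ with $Z(z)\in\operatorname{prox}_{\lambda g}(W(z))$, and write $B=Z'(z)$.

For convex $g$, the proximal mapping is non-expansive, so each eigenvalue satisfies $\beta\le1-\beta$. For the sparsity constraint, $Z_i(z)\in\{0,z_i/2\}$, so by (F1) the matrix $B$ is almost everywhere diagonal with entries in $\{0,\frac12\}$.

In the separable case, $Z$ acts coordinatewise and $B$ is diagonal. If $x_i$ lies in the finite exceptional set, then $B_{ii}=0$ almost everywhere. Otherwise
$$z_i=2x_i+\lambda g_0'(x_i),\tag{13}$$
and (F1) gives $(2+\lambda g_0''(x_i))B_{ii}=1$ almost everywhere. Thus $B_{ii}=B_{ll}>\frac12$ forces $g_0''(x_i)=g_0''(x_l)<0$. Given $z_l$, this leaves countably many values of $x_i$, and hence of $z_i$. ∎

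The model tested by Metel & Takeda has labels $y_j\in\{-1,1\}$, parameters $\kappa,\nu>0$, and
$$\ell_j(t)=\log\big(1+\min\{y_jt-1,0\}^2\big),\qquad g(x)=\kappa\sum_i\log(1+|x_i|/\nu).\tag{14}$$
Here $L=2\max_j\|a_j\|^2$, and (L) holds with $E=\{\pm1,\pm(2-\sqrt2)\}$.

**Corollary 11.** *Consider (14) with $n\ge5$ and any $d$. For almost every data set satisfying (2), and every $w^1$, the iterates $x^k$ converge almost surely to a strong local minimizer of $h$.*

*Proof.* The level sets of $h$ are bounded and (G1) holds. By the proof of Theorem 9, it suffices to show that every root is regular, and either stable or excited.

At $x=0$ all samples are active, so part 1 of Lemma 8 applies. At a root with $x\ne0$, we have $\nabla_if(x)=-g_0'(x_i)\ne0$ on the support of $x$, and
$$\frac1n\sum_jt_j\ell_j'(t_j)=-\psi(x)<0,\qquad\psi(x):=\kappa\sum_i\frac{|x_i|}{\nu+|x_i|}.$$
So $m(x)\ge1$. Lemma 8 covers $m(x)\ge2$, and we are left with a single active sample $j$.

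If $t_j\in E$, then $\psi(x)$ lies in a fixed finite set. The corresponding $z$ form a null set: for $i$ in the support, the other coordinates of $z$ leave finitely many values of $x_i$, and by (13) of $z_i$. Taking this set as $N$ in Lemma 8 gives $t_j\notin E$, so the root is regular.

Suppose that $u\ne0$ solves (12). Some sample is inactive, so $\omega=0$. As in Lemma 8, $u$ is an eigenvector of the diagonal matrix $B$ for a simple eigenvalue above $\frac12$. It is therefore a multiple of a coordinate vector in the support of $x$. But then $\omega=u^H\nabla f(x)\ne0$, a contradiction. ∎

**Corollary 12.** *For almost every data set satisfying (2), the following hold almost surely.*

1. *Take the sigmoid, logistic or Savage loss. Then $x^k$ either tends to infinity or converges to a strong local minimizer in each of these cases: any $g$, $n>d$ and every $w^1$; (G1), $n\ge5$ and every $w^1$; (G2), $n\ge2$ and almost every $w^1$.*
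2. *Take least squares with non-zero labels, the constraint $\|x\|_0\le s$, and $n\ge\max\{5,s+2\}$. Then $x^k$ converges to a strong local minimizer from every $w^1$.*

*Proof.* In part 1, $m(x)=n$ for all $x$. In part 2, for almost every data set, any $s$ columns of the feature matrix are independent, and no $s$-sparse vector fits $s+1$ labels exactly. So the level sets are bounded, and $m(x)\ge n-s\ge2$ at all feasible points. Apply Theorem 9. ∎

SCAD and MCP satisfy (G2) when $1/\lambda$ exceeds their maximal concavity, since they are semialgebraic and their proximal mappings are then single-valued.

We finish with the limits of Theorem 9.

**Property 13.** *Let $d\ge2$, $n=d-1$, $\lambda=1/(8n)$, $\ell_j(t)=\frac12(t-1)^2$ and $g(x)=\frac12\max\{1-\|x\|^2,0\}$. For a non-empty open set of data satisfying (2), the run from $w^1=0$ converges almost surely to a point $x^*$ that is not a local minimizer and has $m(x^*)=d-1$.*

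*Proof.* Take data whose Gram matrix $\mathcal G=(\langle a_i,a_j\rangle/n)_{ij}$ is close to $3I$. Put $\rho=(\mathcal G-I)^{-1}\mathbf 1$ and $x^*=\frac1n\sum_j\rho_ja_j$. The residuals at $x^*$ are the numbers $\rho_j$, which are close to $\frac12$, and $\|x^*\|^2$ is close to $\frac34$. Hence all samples are active, and $\nabla f(x^*)=x^*=-\nabla g(x^*)$.

The function $g+\frac12\|\cdot\|^2$ is convex and radial, so $\zeta$ is continuous and $\zeta(w)$ is a multiple of $w$. The run therefore stays in $V=\operatorname{span}\{a_j\}$. On $V$, the function $h$ is strongly convex with minimizer $x^*$. Lemma 4 shows that the run is bounded and that $x^k\to x^*$.

For a unit vector $v\perp V$ and small $t$, however, $h(x^*+tv)=h(x^*)-t^2/2$. ∎

Thus $m_0(x)=\|x\|_0$ cannot be replaced by $\|x\|_0-2$ in case (a). Since this $g$ satisfies (G2), taking $d\ge6$ also shows that (G1) cannot be dropped from case (b), and that case (c) does not extend to every initial point.

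## 7. Conclusion and future research

For regularized linear models with enough active samples, generic features supply the non-degeneracy and the excitation that saddle avoidance results usually assume. In particular, for the Lorenz loss with the log-sum penalty, at least five samples and almost every data set, one sample and one proximal operation per step lead almost surely to a strong local minimizer of the unmodified objective.

The boundary case $m(x)=\|x\|_0$ for arbitrary $g$ remains open, as do bounds on the time needed to leave saddles. Variance reduced methods need a different argument because their noise vanishes at stationary points, and so do non-linear models with symmetries.
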